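# Lower Bounds for Optimal Penetration among Weighted Regions in Three and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give lower bounds for the problem of finding a ray of minimum weighted length that meets a target region of a weighted subdivision. Chen, Daescu, Hu, Wu, and Xu reduced the 3-D problem to $O(n^4)$ subproblems, one for each cell of the ray space. We show that when $n$ counts the distinct vertices of a tetrahedralized convex polytope, the worst-case number of cells is $\Theta(n^8)$, and that Delaunay tetrahedralizations attain it. Assuming the Strong Exponential Time Hypothesis, no $O(n^{8-\epsilon})$ time algorithm approximates the optimum within any fixed polynomial factor. This holds even if the input is just $n$ points, each carrying one of two values, and a Delaunay tetrahedron weighs the least value at its vertices. In every fixed dimension $d\ge3$, the same results hold with the exponent $d^2-1$ for odd $d$ and $d^2-d$ for even $d$. We match these exponents with an algorithm that compares the optimum with a given threshold, up to any fixed relative error.

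## 1 Introduction

In this paper, we ask how fast the *optimal penetration problem* can be solved. The input is a subdivision $R$ with $n$ vertices in $d$-D space, one of whose regions is the *target* $T$. Every other region $R_i$ has a positive weight $w_i$, while $T$ and the outside of $R$ have weight zero. A *penetration* is a ray $L$ that starts outside $R$ and meets $T$. The goal is to minimize its cost

$$S(L)=\sum_i w_i f_i(L).$$

In version P1, $f_i(L)$ is the length traveled in $R_i$ before $T$ is first reached. In version P2, it is the whole length traveled in $R_i$. Throughout, $d\ge3$ is fixed, $R$ is a triangulation of a convex polytope, and $N$ is the number of its faces of all dimensions. A part of $L$ that runs along a face is charged the smallest weight adjacent to that face.

The problem was introduced by Chen, Daescu, Hu, Wu, and Xu [7], with radiation therapy and geological exploration in mind. In such applications a medium is often known only at sample points, and a Delaunay triangulation is a natural way to extend the samples to a subdivision. The number of vertices then measures the amount of data.

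The method of [7] partitions the ray space into *cells*. Two penetrations that avoid all faces of dimension at most $d-2$ belong to the same cell if they cross the same sequence of facets. On each cell, $S(L)$ has a single formula, which is passed to a numerical optimizer. The bound stated in [7] is $O(n^{2(d-1)})$ cells for $d=2,3$. Later work treated beams of a given shape [8] and reduced the planar subproblems to one variable [9]. The 3-D bound is valid if a vertex is counted once for each region that contains it, so that $n$ is comparable to $N$. However, a tetrahedralization with $n$ distinct vertices can have $\Theta(n^2)$ edges. It is not clear in advance whether these edges, which are determined by only $3n$ coordinates, can all contribute to the difficulty of the problem.

In computational geometry, the closest structural results concern how many simplices a *single* line can stab [1]. Amenta and Ziegler [3] constructed polytopes with 2-D slices of maximum complexity, and Shewchuk [15] showed that a line can stab $\Theta(n^{\lceil d/2\rceil})$ Delaunay simplices. The closest time bounds are quadratic ones for planar problems in which a line must pass through holes in several walls. Gajentaan and Overmars [11] based these on the 3SUM hypothesis. After that hypothesis was refuted [2], Fischer [10] recovered many of them from a hypothesis on detecting arithmetic progressions. We know of no earlier superquadratic time lower bound for optimal penetration. We rely on the Strong Exponential Time Hypothesis (SETH) [14]: for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\epsilon)\nu})$ time.

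Our results hold for both P1 and P2. Let

$$D=2(d-1),\qquad q=\lceil d/2\rceil,\qquad \kappa=qD .$$

Thus $\kappa=8$ in 3-D. In general, $\kappa=d^2-1$ for odd $d$ and $\kappa=d^2-d$ for even $d$.

1. Unconditionally, a Delaunay triangulation with $n$ vertices can have $\Omega(n^\kappa)$ cells. It can also have $\Omega(n^\kappa)$ cheap penetrations that are separated from one another by arbitrarily expensive ones (Theorem 1). The $O(n^4)$ bound therefore fails when $n$ counts distinct vertices.
2. Under SETH, no $O(n^{\kappa-\epsilon})$ time algorithm approximates the optimum within a factor $n^c$, for any constants $\epsilon,c>0$. The hard instances are described by $O(n\log n)$ bits (Theorem 2). It follows that $O(N^{D-\epsilon})$ time is impossible too, so in terms of $N$ the exponent 4 of [7] cannot be lowered.
3. There are always $O(n^\kappa)$ cells. For inputs of $O(\log n)$-bit numbers, the optimum can be compared with a threshold, up to any fixed relative error, in $n^\kappa\log^{O(1)}n$ time (Theorem 3).

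Under SETH, the time exponent of this approximate comparison problem is thus exactly $\kappa$. The hard instances have very uneven point spacing and polynomially large weights. We make no claim about well-shaped meshes or bounded weight ratios.

The main construction is a *screen*, a set of $O(B)$ points whose Delaunay triangulation presents $B^q$ evenly spaced, separate obstacles to every nearly vertical line in a given window. It refines the stabbing constructions of [3, 15], from which we take the idea of folding one group of points into the next, and it uses the Cayley embedding [13]. The screens serve as the walls of [11]. Truth assignments are encoded by residues modulo primes, an idea that goes back to Stockmeyer and Meyer [17].

## 2 The 3-D Case

In this section, we prove the lower bounds in three steps. We express satisfiability by periodic conditions on a line, realize each condition by a screen, and place all the screens in one triangulation. Only Subsection 2.2 depends on $d=3$. The other subsections are written for every $d\ge3$, and Section 3 supplies the screens for $d>3$.

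We first fix some terms. A simplex spanned by $d+1$ affinely independent points of a set is *Delaunay* if the interior of its circumball contains no point of the set. It is *strictly Delaunay* if the closed circumball contains no other point of the set. A Delaunay triangulation consists of Delaunay simplices and includes all the strictly Delaunay ones. Our arguments apply to every Delaunay triangulation of the sets we construct, so ties do not matter.

In a *labeled* point set, each point is *light* (value 1) or *heavy* (value $W\ge1$). Each simplex other than $T$ weighs the least value at its vertices. Thus it has weight $W$ if all its vertices are heavy, in which case we call it heavy, and it has weight 1 otherwise.

We write a point as $(x,z)$, where $x\in\mathbb R^{d-1}$ is horizontal and $z$ is the height. The ball with center $o$ and radius $\rho$ is $\mathcal B(o,\rho)$.

### 2.1 An Arithmetic Approach

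A non-horizontal line is determined by its horizontal positions $u_0,u_1\in\mathbb R^{d-1}$ at two reference heights. Let $u=(u_0,u_1)\in\mathbb R^D$, with coordinates $u_{h,i}$. A *test* consists of a progression $r+M\mathbb Z$ and a nonzero linear form

$$F(u)=\alpha\cdot(s_0u_0+s_1u_1),$$

where $s_0,s_1$ and the entries of $\alpha$ are nonnegative integers. Such a form depends only on the position of the line at one intermediate height. The test *catches* $u$ if $F(u)$ is within distance 1 of the progression. We say that $u$ *clears* the test if this distance is at least 20.

For positive integers $G,\Lambda,X$, a *$(G,\Lambda,X)$-system* is a list of $G$ tests. In each of them, the coefficients of $F$ sum to at most $\Lambda$, and $r,M$ are integers with $0\le r<M$ and $10\le M\le\Lambda X$.

Fix constants $k$ and $b$, and consider a $k$-CNF formula on $\nu$ variables with $O(\nu^k)$ nonempty clauses. Split the variables into $Db$ blocks of at most $a=\lceil \nu/(Db)\rceil$ variables each, and assign $b$ blocks to each of the $D$ coordinates. By Bertrand's postulate, we can give the blocks distinct primes between $2^a$ and $P=2^{a+Db}$.

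An integer vector $\hat u\in\mathbb Z^D$ encodes an assignment as follows. A block with prime $p$ reads its values from the last $a$ bits of the residue of its coordinate modulo $p$. By the Chinese remainder theorem, every assignment is encoded by some $\hat u\in[0,K)^D$, where $K=P^b$.

Consider one clause. Let $\Pi_{h,i}$ be the product of the primes of those blocks of coordinate $(h,i)$ that the clause involves. Let $\Pi\le P^k$ be the product of all the $\Pi_{h,i}$. Define the form $F$ of the clause by

$$\alpha_i=\frac{\Pi}{\Pi_{0,i}\Pi_{1,i}},\qquad s_0=\prod_i\Pi_{1,i},\qquad s_1=\prod_i\Pi_{0,i}.$$

Its coefficients sum to at most $\Lambda=DP^{2k}$. Modulo $\Pi_{h,i}$, the number $s_{1-h}$ and all $\alpha_j$ with $j\ne i$ vanish, while $\alpha_is_h$ is invertible. Hence $F(\hat u)\bmod\Pi$ determines every residue $\hat u_{h,i}\bmod\Pi_{h,i}$, and so it determines whether the clause is satisfied. Call a residue modulo $\Pi$ *bad* if it makes the clause false.

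Let $Q=40\Lambda$ and $X=QK$. We use two kinds of tests.

- *Grid tests.* For each coordinate and each integer $r$ with $20\le r\le Q-20$, test that coordinate against $r+Q\mathbb Z$.
- *Clause tests.* For each clause, each bad residue $r_0$, and each integer $j$ with $|j|\le20\Lambda$, test the form of the clause against $Qr_0+j+Q\Pi\mathbb Z$.

If $\hat u\in[0,K)^D$ encodes a satisfying assignment, then $Q\hat u$ clears the grid tests. It also clears the clause tests, because its distance from each of their progressions is at least $Q-20\Lambda\ge20$.

Conversely, suppose that no test catches $u\in\mathbb R^D$. By the grid tests, $u=Q\hat u+e$ with $\hat u$ integral and $\|e\|_\infty\le20$. For each clause we then have $|F(u)-QF(\hat u)|\le20\Lambda$. If $F(\hat u)$ were a bad residue, one of the clause tests would catch $u$. So $\hat u$ encodes a satisfying assignment. This proves the following lemma.

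**Lemma 1** *For fixed $k$ and $b$, a $k$-CNF formula on $\nu$ variables can be transformed into a $(G,\Lambda,X)$-system with*

$$G=O(\nu^kP^{3k}),\qquad \Lambda X=O(P^{4k}2^{\nu/D}),\qquad P=O(2^{\nu/(Db)}),$$

*in $\nu^{O(1)}P^{3k}$ time. If the formula is satisfiable, then some $u\in[0,X]^D$ clears all the tests. Otherwise, every $u\in\mathbb R^D$ is caught by some test.*

### 2.2 Constructing a Screen with Few Vertices

We are given a nonzero integer vector $\gamma\in\mathbb Z^{d-1}$, a progression $r+M\mathbb Z$ with $M\ge10$, and positive integers $E$ and $J\ge\max\{2,|\gamma|E\}$. The *tube* is the set of points $(x,z)$ with $|x|\le E$.

Let $B=\lceil J^{1/q}\rceil$. Let $\mathcal A$ consist of the $B^q$ smallest terms of the progression that are at least $-J-1$, and let $\sigma_0=\min\mathcal A$. The interval $[-J-1,J+1]$ contains at most $J$ terms of the progression, so all of them belong to $\mathcal A$.

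A *screen* is a labeled set of $\Theta(B)$ points with the following properties. For each $\sigma\in\mathcal A$, it has a heavy, strictly Delaunay simplex $\Delta_\sigma$ and an associated height $z_\sigma$, such that:

- **(S1)** every point of the tube with $|\gamma\cdot x-\sigma|\le2$ and $|z-z_\sigma|\le1$ is interior to $\Delta_\sigma$;
- **(S2)** every point of the tube that lies in $\Delta_\sigma$ has $|\gamma\cdot x-\sigma|<10$;
- **(S3)** no heavy Delaunay simplex other than the $\Delta_\sigma$ meets the tube.

A *ruler of step* $\ell\ge10$ has light marks at $0,\ell,\dots,B\ell$, and heavy marks at $(j+\frac12)\ell\pm4$ for $0\le j<B$. An interval between two consecutive heavy marks, with no light mark inside, is a *tooth*. There are $B$ teeth, each of length 8.

Now let $d=3$, so that $q=2$. We use the coordinates $\xi=\gamma\cdot x$, $\eta=\gamma^\perp\cdot x$ and $z$, where $\gamma^\perp$ is $\gamma$ rotated by a right angle. In the tube, $|\eta|\le J$. Put

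$$\Gamma=4JMB^2,\qquad \xi_0=\sigma_0-M(1+B)/2 .$$

For each mark $t$ of a ruler of step $M$, place a point at $(\xi,\eta,z)=(\xi_0+2t,-\Gamma,0)$. For each mark $t$ of a ruler of step $MB$, place a point at $(\xi_0+2t,\Gamma,2t)$. The points inherit the labels of the marks.

These points lie on two skew lines, so every tetrahedron has two vertices on each line. A ball meets a line in an interval. Hence a tetrahedron is Delaunay exactly when both pairs of vertices are consecutive, and it is then strictly Delaunay.

The heavy Delaunay tetrahedra thus correspond to pairs of teeth $I_1,I_2$, one from each ruler. Let $m_1,m_2$ be their centers. The number $\sigma=\xi_0+m_1+m_2$ takes each value of $\mathcal A$ exactly once. We call the tetrahedron $\Delta_\sigma$ and set $z_\sigma=m_2$. Property (S3) is now immediate.

Write $y_1=\xi-\xi_0-z$, $y_2=z$ and $\theta=\eta/\Gamma$. Then $\Delta_\sigma$ is given by

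$$|\theta|\le1,\qquad y_1\in(1-\theta)I_1,\qquad y_2\in(1+\theta)I_2 .$$

All marks lie in $[0,MB^2]$, and $|\theta|\le1/(4MB^2)$ in the tube. So in the tube, the factors $1\pm\theta$ move the ends of the teeth by at most $1/4$.

A point as in (S1) has $|y_1-m_1|\le3$ and $|y_2-m_2|\le1$, and is therefore interior to $\Delta_\sigma$. A point of the tube in $\Delta_\sigma$ has $|y_g-m_g|\le4.25$ for $g=1,2$, and so $|\xi-\sigma|\le8.5$. We obtain the following lemma.

**Lemma 2** *In 3-D, a screen whose coordinates are rationals of $O(\log(JM))$ bits can be constructed with $O(B)$ arithmetic operations.*

### 2.3 Generating Penetration Instances

In this subsection, we turn a $(G,\Lambda,X)$-system into one labeled point set. We must prevent heavy simplices from forming between different screens, and we must force every cheap ray to pass through all the screens.

**Isolating the pieces.** A *piece* is a full-dimensional labeled point set together with a ball $\mathcal B(o,\rho)$ that contains the circumballs of all its Delaunay simplices. Let $c_1=11d^2$, and call $\mathcal B(o,c_1\rho)$ the *zone* of the piece. To each piece we add $2d$ light *guards*, at distance $2d\rho$ from $o$ in the positive and negative coordinate directions.

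Suppose that the zones are pairwise disjoint. A strictly Delaunay simplex of a piece clearly stays strictly Delaunay in the union.

Next, consider a ball whose boundary contains a point $p$ of one piece and a point of another piece. Normalize the first piece so that $o=0$ and $\rho=1$. The ball has radius at least $(c_1-1)/2\ge5d^2$, so it contains $\mathcal B(p+5d^2v,5d^2)$ for some unit vector $v$. Some guard $g$ has $g\cdot v\ge2\sqrt d$, and hence $(g-p)\cdot v\ge1$. It follows that

$$|g-p|^2\le(2d+1)^2<10d^2\,(g-p)\cdot v,$$

which says that $g$ is interior to the ball. So no Delaunay simplex has vertices in two pieces.

**Observation 1** *If the zones are pairwise disjoint, then every Delaunay triangulation of the pieces and guards contains the strictly Delaunay simplices of each piece. Each of its heavy simplices is a Delaunay simplex of a single piece.*

**The target and the screens.** Fix a simplex $\Sigma\supset\mathcal B(0,1)$ with integer vertices, and an integer $c_0$ such that $\mathcal B(0,c_0)$ contains its circumball. The target is $T=dX\Sigma$, with light vertices. It is a piece with center 0 and radius $\rho_0=c_0dX$. Put

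$$\mu=\frac1{10c_0c_1},\qquad E=\frac{7\rho_0}{\mu},\qquad J=\Lambda E .$$

Number the tests $1,\dots,G$ so that $\lambda_i=s_1/(s_0+s_1)$ is nondecreasing, and let $F_i$ be the form of test $i$. For test $i$, build a screen for its progression and the vector $\gamma_i=(s_0+s_1)\alpha$. This is allowed because $|\gamma_i|E\le J$.

By Cramer's rule, there is an integer $\rho=(\Lambda X)^{O(1)}$, with $\rho\ge\rho_0$, such that every screen is a piece with ball $\mathcal B(0,\rho)$ and all $|z_\sigma|\le\rho-1$. Put

$$H=4c_1\rho GJ,\qquad \delta_0=\frac{\rho_0}{\mu H}=\frac E{7H}\le\frac\mu4 .$$

Translate screen $i$ upward by $\lambda_iH+3c_1\rho i$. The zones of the screens and of $T$ are then disjoint and lie in $\mathcal B(0,2H)$. The ball of screen $i$ lies above $T$, and its heights differ from $\lambda_iH$ by at most $4c_1\rho G=H/J$.

For a non-horizontal line $L$, let $x_L(z)$ be its horizontal position at height $z$, and let $u(L)=(x_L(0),x_L(H))$. Then

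$$F_i(u(L))=\gamma_i\cdot x_L(\lambda_iH).$$

Call $L$ *steep* if its unit direction $v$ has a horizontal part $v_x$ with $|v_x|<\delta_0$. A steep line moves horizontally by at most $2\delta_0\le E/H$ per unit of height. If it also meets $T$, then for $|z|\le2H$ we have

$$|x_L(z)|\le\rho_0+2\delta_0(2H+\rho_0)\le\rho_0+6\delta_0H\le E .$$

Such a line therefore stays in the tube at these heights, and $|F_i(u(L))|\le J$. At the heights of the ball of screen $i$, moreover,

$$|\gamma_i\cdot x_L(z)-F_i(u(L))|\le|\gamma_i|\cdot\frac EH\cdot\frac HJ\le1 .$$

Combining this with (S1)–(S3) gives the next observation.

**Observation 2** *Let $L$ be a steep line that meets $T$, and let $\sigma$ be a term of the progression of test $i$. If $|F_i(u(L))-\sigma|\le1$, then $\sigma\in\mathcal A$ and $L$ has length at least 2 in the interior of the simplex $\Delta_\sigma$ of screen $i$. If $\sigma\in\mathcal A$ and $|F_i(u(L))-\sigma|\ge20$, then $L$ misses $\Delta_\sigma$. The line $L$ meets no heavy simplex of screen $i$ other than the $\Delta_\sigma$.*

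**Blocking the other directions.** For each $\delta=\delta_0,2\delta_0,4\delta_0,\ldots$ not exceeding 1, consider the unit vectors with $\delta\le|v_x|\le2\delta$. They lie within distance $O(\delta)$ of the two vertical unit vectors. So we can cover them by $O(1)$ balls of radius $\mu\delta/2$, each containing at least one of them, with centers taken from a rational grid of spacing $\Theta(\delta)$.

For P1 only, add one more ball, with $\delta=1$ and radius $\mu/2$, centered at the downward unit vector. Since $\delta_0\le\mu/4$, it covers all steep downward directions.

Number these $O(\log H)$ balls $j=1,2,\dots$, and let $v_j$ and $\delta_j$ be their centers and parameters. With $H_j=4^{j+1}H$, the $j$th *blocker* is the simplex

$$H_jv_j+\mu\delta_jH_j\Sigma,$$

with heavy vertices. It is a piece of radius $c_0\mu\delta_jH_j$. Its zone lies in the shell $0.8H_j\le|p|\le1.2H_j$, so all zones remain disjoint. The extra blocker for P1 is called the *plug*. It lies below the plane $z=0$.

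Consider a half-line that starts at $p\in T$ and whose unit direction $v$ is in the $j$th ball. The point $p+H_jv$ is within $\rho_0+\mu\delta_jH_j/2$ of $H_jv_j$. The blocker contains the ball of radius $\mu\delta_jH_j\ge16\rho_0$ around $H_jv_j$. Hence the half-line has length at least 2 in the interior of the blocker.

Consider next a line with $u(L)\in[0,X]^D$. It meets the interior of $T$ at height 0. It moves horizontally by at most $2\rho_0/H<\delta_0$ per unit of height, so it is steep. For $|z|\le2H_j$ it satisfies

$$|x_L(z)|\le5\rho_0H_j/H=5\mu\delta_0H_j<\delta_jH_j/2 .$$

Every point of a blocker other than the plug has $|z|\le2H_j$ and

$$|x|\ge\delta_jH_j(1-\mu/2-c_0\mu)\ge\delta_jH_j/2 .$$

So $L$ misses all these blockers.

**The instance.** Our point set consists of all the pieces and their guards. It has $n=\Theta(G(\Lambda X)^{1/q})$ points, with coordinates of $O(\log(G\Lambda X))=O(\log n)$ bits. Let $\tau_0=n^{O(1)}$ be an integer upper bound on its diameter.

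Suppose that $u(L)\in[0,X]^D$ clears all the tests, and direct $L$ downward. By Observations 1 and 2 and the last paragraph on blockers, the only heavy simplex that $L$ can meet is the plug. The plug is absent for P2. For P1, the ray stops at $T$ before it gets there. Thus $S(L)\le\tau_0$.

Suppose instead that $L$ is a penetration with $S(L)<W$. We choose a half-line of its supporting line that starts in $T$ and whose whole cost is included in $S(L)$. For P1, take the half-line that runs backward from the first point of $T$. For P2, take one that does not point downward. This half-line cannot cross a blocker, so it is steep and points upward. It therefore passes the heights of all the screens, and by Observation 2 no test catches $u(L)$. We have proved the following lemma.

**Lemma 3** *Given a $(G,\Lambda,X)$-system and one of the versions P1 and P2, we can construct in $n\log^{O(1)}n$ time a labeled set of $n=\Theta(G(\Lambda X)^{1/q})$ points with $O(\log n)$-bit rational coordinates, a target $T$, and an integer $\tau_0=n^{O(1)}$. For every Delaunay triangulation of the set and every $W\ge1$:*

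*(a) if $u(L)\in[0,X]^D$ clears all the tests, then the downward penetration along $L$ costs at most $\tau_0$;*

*(b) if a penetration $L$ costs less than $W$, then it is steep and no test catches $u(L)$.*

### 2.4 The Lower Bounds

We first count cells. Take $D$ tests, each of which tests one coordinate against $20+40\mathbb Z$. Let $\Lambda=1$ and $X=40K$ for a large integer $K$. Lemma 3 gives an instance with $n=\Theta(K^{1/q})$ points, so that $K^D=\Theta(n^\kappa)$.

Consider the $K^D$ downward rays with $u(L)\in\{20,60,\dots,40K-20\}^D$. By Observation 2, each of them crosses the interior of exactly one $\Delta_\sigma$ in each screen, namely the one for which $\sigma$ equals the tested coordinate. It misses the other $\Delta_\sigma$, and then enters the interior of $T$. These properties survive a small perturbation of the ray, which lets us avoid all faces of dimension at most $d-2$. Hence the rays give $K^D$ different cells.

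Next, consider the $K^D$ downward rays with $u(L)\in\{0,40,\dots,40K-40\}^D$. Each costs at most $\tau_0$ by Lemma 3(a). Suppose that one of them could be moved continuously to another through penetrations of cost less than $W$. By Lemma 3(b), $u(L)$ would be defined and continuous throughout the motion, and no coordinate of it would take a value in $20+40\mathbb Z$. This is impossible, and we obtain our first theorem.

**Theorem 1** *Let $d\ge3$ be fixed. For each of P1 and P2 and every large $n$, there are a labeled set of at most $n$ points, a target, and a number $\tau_0$ such that every Delaunay triangulation of the set has $\Omega(n^\kappa)$ cells. Moreover, for every $W\ge1$, it has $\Omega(n^\kappa)$ penetrations of cost at most $\tau_0$ such that any continuous motion between two of them passes through a penetration of cost at least $W$.*

So the count is not an artifact of how cells are defined. For $W>\tau_0$, any partition of the ray space into parts on which the sublevel sets of $S$ are path-connected needs $\Omega(n^\kappa)$ parts.

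We now turn to running times. Suppose that, for some $0<\epsilon\le1$ and $c>0$, an $O(n^{\kappa-\epsilon})$ time algorithm distinguishes instances with a penetration of cost at most $\tau$ from instances in which all penetrations cost more than $n^c\tau$.

Given a $k$-CNF formula, apply Lemma 1 with $b=\lceil10kq\kappa/\epsilon\rceil$, and then apply Lemma 3. Set $\tau=\tau_0$ and $W=\lceil n^c\rceil\tau_0+1$. If the formula is satisfiable, some penetration costs at most $\tau$. Otherwise, all penetrations cost at least $W>n^c\tau$. Since $q\ge2$,

$$n=O\big(\nu^kP^{5k}2^{\nu/\kappa}\big)=O\big(\nu^k\,2^{\nu/\kappa+5k\nu/(Db)}\big).$$

If the algorithm expects an explicit triangulation, we can compute one in $n^q\log^{O(1)}n$ time by lifting the points and taking their convex hull [6], breaking ties symbolically. As $q<\kappa-\epsilon$, the formula is decided in time

$$\nu^{O(1)}\,2^{(1-\epsilon/\kappa+5kq/b)\nu}\le\nu^{O(1)}\,2^{(1-\epsilon/(2\kappa))\nu}.$$

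The saving $\epsilon/(2\kappa)$ does not depend on $k$, which contradicts SETH.

**Theorem 2** *Assume SETH, and fix $d\ge3$ and $\epsilon,c>0$. For neither P1 nor P2 can an $O(n^{\kappa-\epsilon})$ time algorithm distinguish an optimum of at most $\tau$ from an optimum greater than $n^c\tau$. This holds for Delaunay triangulations of labeled sets of $n$ points, with all input numbers having $O(\log n)$ bits, whether or not the triangulation is supplied with the points.*

Since $N=O(n^q)$ (see Section 4), Theorem 2 also rules out $O(N^{D-\epsilon})$ time.

## 3 The $d$-D Case

In this section, we construct screens for every $d\ge3$, using the notation of Subsection 2.2. In 3-D, two rulers supplied the two digits of $\sigma$ in base $B$. We now need $q$ digits, and we obtain the additional ones by folding. We first describe clusters of points in $\mathbb R^q$, and then embed them in $\mathbb R^d$ so that the simplices we want become Delaunay.

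**The clusters.** There are $f=d-q+1$ clusters. Thus $f=q$ for odd $d$, and $f=q+1$ for even $d$. Let $\ell_g=MB^{q-1-g}$ for $0\le g\le q-1$.

- For $1\le g\le q-2$, cluster $g$ has the marks $i\ell_g$ with $-1\le i\le B+1$. The two extreme marks are light and the others are heavy. Let $\varphi_g(t)$ be the distance from $t$ to $2\ell_g\mathbb Z$.
- Cluster $q-1$ is a ruler of step $M$, and cluster $q$ is a ruler of step $\ell_0$. Let $\varphi_{q-1}=\varphi_q=0$.

Every heavy mark has a neighbor on each side, and consecutive marks differ by at least 1. All marks have absolute value at most $U=2MB^q$.

To the mark $t$ of cluster $g$ we attach a point of $\mathbb R^q$ and a *lift*:

$$y=t\,\mathbf e_g-\varphi_g(t)\,\mathbf e_{g+1},\qquad \psi=\omega_gt^2,\qquad\text{where }\omega_g=(6U)^{q-g}.$$

Here the $\mathbf e_g$ are the unit vectors, and $\mathbf e_{q+1}=0$. If $f=q+1$, the last cluster is a single heavy point with $y=0$ and $\psi=0$.

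A *gap* is an interval between consecutive marks. A *standard set* consists of the two ends of one gap $I_g$ in each cluster $g\le q$, together with the single point of the last cluster if $f=q+1$. It has $d+1$ elements.

A *support function* is a function on the points of all the clusters that is nonnegative and has the form

$$\Phi=a_0\psi-\beta\cdot y-a_g\quad\text{on cluster }g,$$

where $a_0\ge0$, $\beta\in\mathbb R^q$, and the coefficients $a_0,\beta,a_1,\dots,a_f$ are not all zero. We determine where such functions vanish.

Put $\beta_{q+1}=0$. For any function of this form, the slope across a gap $[t,t']$ of cluster $g\le q$ is

$$a_0\omega_g(t+t')-\beta_g+\theta\beta_{g+1},\qquad\text{for some }\theta\in\{-1,0,1\}.$$

Suppose that

$$|\beta_{g+1}|\le a_0\omega_g/2, \tag{$*_g$}$$

which is trivially true for $g=q$. This has two consequences.

1. From each gap of cluster $g$ to the next, the slope increases by at least $2a_0\omega_g-2|\beta_{g+1}|\ge a_0\omega_g$.
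2. If some gap of cluster $g$ has slope at most 0, and some gap has slope at least 0, then $|\beta_g|\le3a_0\omega_gU$. For $g>1$ this is $(*_{g-1})$.

Given a standard set, let $a_0=1$, and choose $\beta_q,\dots,\beta_1$ in turn so that the slope across $I_g$ is zero. By the second consequence, every $(*_g)$ holds. By the first, the ends of $I_g$ are the only minimizers in cluster $g$. Suitable constants $a_g$ then give a support function that vanishes exactly on the standard set.

Conversely, let a support function vanish at a heavy point of every cluster. In cluster $g\le q$, the slope is at most 0 just before that point and at least 0 just after it. So, for $g=q,\dots,1$ in turn, $(*_g)$ holds and $|\beta_g|\le3a_0\omega_gU$. If $a_0=0$, then $\beta=0$ and all $a_g=0$, which is excluded. Thus $a_0>0$, and the slopes in each cluster increase strictly. The zeros in each cluster are therefore one mark or two consecutive marks.

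**Observation 3** *Every standard set is the zero set of a support function with $a_0=1$. If a support function vanishes on a set of $d+1$ heavy points that meets every cluster, then this set is standard.*

**The folded progression.** Fix a standard set of heavy points. Let $\mathcal P\subset\mathbb R^q$ be the Minkowski sum of the $q$ segments spanned by its pairs. This is the parallelepiped given by

$$y_1=t_1,\qquad y_{g+1}=t_{g+1}-\varphi_g(t_g)\quad(1\le g<q),\qquad t_g\in I_g .$$

The gaps $I_{q-1}$ and $I_q$ are teeth. Let $m_{q-1}$ and $m_q$ be their centers.

For $g=q-2,\dots,1$, the function $\varphi_g$ maps $I_g\subset[0,\ell_{g-1}]$ isometrically onto $[0,\ell_g]$. So there is a unique $m_g\in I_g$ with $\varphi_g(m_g)=m_{g+1}$. It belongs to $M/2+M\mathbb Z$, and hence it is at least 5 away from the ends of $I_g$.

Conversely, each $m_1\in(M/2+M\mathbb Z)\cap[0,\ell_0]$ determines $m_2,\dots,m_{q-1}$ and the gaps that contain them. Therefore, with $\xi_0=\sigma_0-(M+\ell_0)/2$, the number

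$$\sigma=\xi_0+m_1+m_q$$

takes each value of $\mathcal A$ for exactly one heavy standard set. We put $z_\sigma=m_q$.

For $g\le q-2$ and $t_g\in I_g$, the equations of $\mathcal P$ give

$$t_{g+1}-m_{g+1}=\pm(t_g-m_g)+y_{g+1}.$$

Call $y$ *central* if $|y_g|\le1/(4q)$ for $2\le g\le q-1$. For a central $y$, the errors in this recurrence add up to at most $1/4$. We can run it forward from $t_1=y_1$, or backward from $|t_{q-1}-m_{q-1}|\le4$, to obtain the following.

**Observation 4** *Let $y$ be central. If $|y_1-m_1|\le3$ and $|y_q-m_q|\le1$, then $y$ is interior to $\mathcal P$. If $y\in\mathcal P$, then $|y_1-m_1|\le4.25$ and $|y_q-m_q|\le4$.*

**The embedding.** Complete $\gamma$ to an orthogonal basis of the horizontal space, using integer vectors of $O(\log J)$ bits. Name $q-2$ of the new vectors $\gamma_2,\dots,\gamma_{q-1}$, and let $V$ be the span of the other $f-1$. Define

$$y_1=\gamma\cdot x-\xi_0-z,\qquad y_g=\frac{\gamma_g\cdot x}{4qE\|\gamma_g\|_1}\quad(2\le g\le q-1),\qquad y_q=z .$$

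These functions are constant along $V$, and they are affine coordinates on $V^\perp$. Let $\iota(y)$ be the point of $V^\perp$ with coordinates $y$. Every point of the tube has central coordinates. Also, $\gamma\cdot x-\sigma=(y_1-m_1)+(y_q-m_q)$.

Choose affinely independent vectors $v_1,\dots,v_f\in V$ with sum zero and with integer coordinates of $O(\log J)$ bits. Let $o\in V$ be their circumcenter and $\varrho$ their circumradius. Both $o$ and $\varrho^2$ are rational. For a large parameter $\Gamma$, we place the point $y$ of cluster $g$, with lift $\psi$, at

$$p=\iota(fy)+\Gamma v_g+\frac{\psi-|\iota(fy)|^2}{2\varrho^2\Gamma}\,(v_g-o).$$

By orthogonality, as $\Gamma\to\infty$,

$$|p-\Gamma o|^2-\Gamma^2\varrho^2=\psi+O(\Gamma^{-2}).$$

The left side differs from $|p|^2$ by an affine function of $p$, so it can serve as the lifting in the Delaunay condition. That is, a nondegenerate simplex is Delaunay if this lifting minus some affine function is zero at its vertices and nonnegative at all other points. It is strictly Delaunay if the difference is positive at all other points.

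Let $\mathcal N_\Gamma:\mathbb R^d\to\mathbb R^q\times V$ be the affine bijection that sends a point to its $y$-coordinates and its $V$-component divided by $\Gamma$. Then $\mathcal N_\Gamma(p)\to(fy,v_g)$. On these limit points, the affine functions are exactly the functions $\beta\cdot y+a_g$. On the tube, the second component of $\mathcal N_\Gamma$ tends to zero uniformly. We now verify the properties of a screen for all sufficiently large $\Gamma$.

*The simplices $\Delta_\sigma$.* The limit points of a standard set span a nondegenerate simplex, because the $v_g$ are affinely independent and the directions of the $q$ segments form a triangular basis of $\mathbb R^q$. The strict inequalities in Observation 3 persist near the limit. So every standard set spans a strictly Delaunay simplex. Let $\Delta_\sigma$ be the one for the heavy standard set with value $\sigma$.

A point of the limit simplex has second component zero exactly when it puts mass $1/f$ on each cluster. Hence the section of the limit simplex by $\mathbb R^q\times\{0\}$ is $\mathcal P\times\{0\}$. Interior points of $\mathcal P$ give interior points of the limit simplex.

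*Property (S1).* The points in (S1) form a compact set. Their coordinates are central and satisfy $|y_1-m_1|\le3$ and $|y_q-m_q|\le1$. By Observation 4, their images under $\mathcal N_\Gamma$ converge uniformly to a compact subset of the interior of the limit simplex. So they are interior to $\Delta_\sigma$ for large $\Gamma$.

*Property (S2).* Suppose that (S2) failed for arbitrarily large $\Gamma$. Taking a limit of offending points, we would obtain a central $y\in\mathcal P$ with $|y_1-m_1|+|y_q-m_q|\ge10$. This contradicts Observation 4.

*Property (S3).* Consider a set of $d+1$ heavy points. If it misses a cluster, the second components of its limit points lie in a facet of $\mathrm{conv}(v_1,\dots,v_f)$. That facet does not contain 0, so for large $\Gamma$ the simplex misses the tube.

Suppose instead that the set meets every cluster and is Delaunay for arbitrarily large $\Gamma$. Write the functions that certify this in terms of the lifting and $\mathcal N_\Gamma$, and scale their coefficient vectors to unit length. A convergent subsequence yields a support function that vanishes on the set. By Observation 3 the set is standard, so it spans one of the $\Delta_\sigma$.

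**The size of $\Gamma$.** Each property above is a Boolean combination of conditions that involve only the tube and at most $d+2$ points. Each condition is a first-order formula of constant size in $\Gamma$, with rational parameters of $O(\log(JM))$ bits. By quantifier elimination [4], its truth depends only on the signs of $O(1)$ polynomials in $\Gamma$, of bounded degree and with integer coefficients of $O(\log(JM))$ bits. By Cauchy's bound on roots, these signs are constant for $\Gamma\ge(JM)^C$, where $C$ depends only on $d$. So $\Gamma=(JM)^C$ is already large enough.

**Lemma 4** *For every fixed $d\ge3$, a screen whose coordinates are rationals of $O(\log(JM))$ bits can be constructed with $O(B)$ arithmetic operations.*

With Lemma 4 in place of Lemma 2, the proofs of Lemma 3 and of Theorems 1 and 2 are complete in all dimensions $d\ge3$.

## 4 Matching Upper Bounds

In this section, we show that the exponent $\kappa$ cannot be increased in either theorem. Here $R$ is any triangulation of a convex polytope, and the weights are arbitrary positive rationals.

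Coning the boundary of $R$ to a new vertex gives a simplicial $d$-sphere with $n+1$ vertices. The upper bound theorem for spheres [16] then gives $N=O(n^q)$.

We identify a penetration with its oriented line. The oriented lines are covered by $2d$ charts, one for each signed coordinate direction. In a chart, a line is described by its intersections with two parallel hyperplanes, that is, by a point of $\mathbb R^D$.

**Counting the cells.** Whether a generic line crosses a given facet is determined by the signs of $d$ polynomials of bounded degree on the chart. By Warren's theorem [18], $O(N)$ such polynomials have $O(N^D)$ strict sign patterns. A generic line crosses zero or two facets of each simplex, so the set of crossed facets determines their order up to reversal. The sequence for P1 is a prefix of the sequence for P2. Hence there are $O(N^D)$ cells.

**Rounding the cost.** Counting cells does not bound the time needed to optimize over them. We avoid that step by rounding the cost to a weighted depth, in the spirit of [12].

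We use two standard facts [4, 5]. First, a set defined by a first-order formula of constant size is semialgebraic of constant complexity. Its dimension, and a point in each of its path components, can be computed in time polynomial in the bit length of the parameters. Second, for a nonempty semialgebraic set $A$, the set $\overline A\setminus A$ has smaller dimension than $A$.

The cost $S$ is lower semicontinuous on the set of penetrations. Indeed, the weight is a lower semicontinuous function of position. For P1, the time at which a line first meets the closed set $T$ is also lower semicontinuous. The claim follows from Fatou's lemma.

Let $\tau>0$ and a constant $0<\epsilon\le1$ be given. Choose a rational constant $\epsilon'>0$ with $(1+2\epsilon')^{D+1}\le1+\epsilon$. Write $S=\sum_\phi S_\phi$, where $S_\phi$ is the contribution of the relatively open face $\phi$.

Define the *levels* $(\epsilon'\tau/N)(1+\epsilon')^j$ for $j=0,1,\dots$, stopping at the first one that exceeds $2\tau$. Round each $S_\phi$ down to a level, or to 0 if it is below all the levels, and let $\tilde S$ be the sum of the rounded terms. Then $\tilde S\le S$. If $\tilde S\le2\tau$, no term reaches the top level, and so $S\le(1+\epsilon')\tilde S+\epsilon'\tau$. Consequently,

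$$\tilde S(L)\le\tau'\ \Longrightarrow\ S(L)\le(1+2\epsilon')\tau'\qquad\text{for }\tau\le\tau'\le2\tau. \tag{1}$$

In each chart, $\tilde S$ is a weighted sum of the indicator functions of $O(N\log N)$ sets of the form $A=\{L:S_\phi(L)\ge\text{level}\}$. Each of these sets is semialgebraic of constant complexity.

**The search.** The following procedure takes a set $Z$ of penetrations, of constant complexity, and returns the smallest value of $\tilde S$ that it encounters.

- If $\dim Z\le1$, split $Z$ into $O(1)$ points and arcs, each arc projecting injectively to a coordinate axis. Every set $A$ meets an arc in $O(1)$ intervals. Sort their endpoints and scan them, to find the minimum of $\tilde S$ on $Z$.
- Otherwise, evaluate $\tilde S$ at one point of each path component of $Z$. Then, for each set $A$, recurse on the relative boundary $Z_A=Z\cap\overline{Z\cap A}\cap\overline{Z\setminus A}$.

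By the second fact above, $\dim Z_A<\dim Z$. The recursion therefore has constant depth, and all the sets in it have constant complexity. We start it from the set of penetrations in each chart. It uses $O(N^D\log^{D+1}N)$ algebraic operations, each of constant size.

We claim the following. Suppose that $\dim Z\le e$ and that $Z$ contains a penetration $L$ with $S(L)\le\tau'$, where $\tau\le\tau'$ and $(1+2\epsilon')^e\tau'\le2\tau$. Then the procedure returns at most $(1+2\epsilon')^e\tau'$.

This is clear if $\dim Z\le1$. Otherwise, follow a path in $Z$ from $L$ to the sample point of its component. If the path meets no $Z_A$, then $\tilde S$ is constant along it, and the claim holds. If it does meet one, let $L'$ be the first such point. It exists because each $Z_A$ is closed in $Z$.

Before $L'$, the function $\tilde S$ is constant and at most $\tau'$, so (1) gives $S\le(1+2\epsilon')\tau'$ there. By lower semicontinuity, the same bound holds at $L'$. (It holds trivially if $L'=L$.) The claim now follows by induction on $e$, applied to a set $Z_A$ that contains $L'$.

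We answer yes exactly when some chart returns a value of at most $(1+2\epsilon')^D\tau$. By the claim, we answer yes whenever some penetration costs at most $\tau$. By (1), a yes answer implies that some penetration costs at most $(1+\epsilon)\tau$. This gives our last theorem.

**Theorem 3** *Fix $d\ge3$ and $\epsilon>0$, and let $R$ be a weighted triangulation of a convex polytope with $n$ vertices and $N$ faces. For both P1 and P2, there are $O(N^D)=O(n^\kappa)$ cells. If all input numbers are rationals of $O(\log n)$ bits, then a deterministic algorithm distinguishes an optimum of at most $\tau$ from an optimum greater than $(1+\epsilon)\tau$ in $N^D\log^{O(1)}n\le n^\kappa\log^{O(1)}n$ time.*

Theorem 2 applies to the exact problem as well. We do not know whether the exact optimum can be found within the time bound of Theorem 3.
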